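# Test sets for global quadratic optimization and the necessity of simplex structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

The averages of $k$ vertices of a polytope are known to maximize every quadratic function with relative accuracy $1/k$. We prove a converse. Let $0<\epsilon<2/3$ and $k=\lceil 1/\epsilon\rceil$, and let $N$ fixed points of a convex body in $R^n$ give accuracy $\epsilon$ for all quadratic functions. Then $N\ge c(\epsilon)n^k$. Moreover, for every $\delta>0$, some $O(N^{1/k+\delta})$ of these points form an inner polyhedral approximation of the body, with the error and the constant depending only on $\epsilon$ and $\delta$. If $\epsilon<1/2$ and $1/\epsilon$ is not an integer, the term $\delta$ cannot be removed. We also give extensions to polynomials of any fixed degree.

## 1 Introduction

In [1] Nesterov showed that a quadratic function can be maximized over the convex hull of $m$ points with relative accuracy $\frac12$ by inspecting the midpoints of all pairs. The averages of $k$ points give accuracy $\frac1k$ at the cost of at most $m^k$ evaluations [2, 3], and similar bounds hold for polynomials of fixed degree [4]. In these methods the list of trial points does not depend on the objective. The list is short because the feasible set is an image of a simplex with few vertices.

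Here we ask whether there can be any other reason for a short list. Is some convex body easier than the simplex? If a body has a good list of $m^k$ points, must it be close to a polytope with about $m$ vertices?

Let $K\subset R^n$ be a convex body, that is, a compact convex set with nonempty interior. Write $f^*$ and $f_*$ for the maximum and the minimum of $f$ on $K$. By a quadratic function we mean a polynomial of degree at most two. A finite set $T\subset K$ is a *test set of accuracy* $\epsilon\in(0,1)$ if

$$\max_{\tau\in T}f(\tau)\ \ge\ (1-\epsilon)f^*+\epsilon f_* \tag{1}$$

for all quadratic $f$. In a *randomized* test set the elements $\tau$ are finitely supported probability measures on $K$, and $f(\tau)=\int f\,d\tau$. Ordinary test sets are a special case.

We measure closeness to a polytope as in [1, Definition 1], merging the two sets used there into one. A finite subset $A$ of a compact convex set $\mathcal P$ is an *inner approximation with error* $\mu$ if

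$$\mathcal P\subseteq(1+\mu)\,\mathrm{Conv}(A)-\mu\,\mathrm{Conv}(A). \tag{2}$$

In this case every $x\in\mathcal P$ can be written as

$$x=\sum_{a\in A}c_aa,\qquad \sum_a c_a=1,\qquad \sum_a|c_a|\le1+2\mu. \tag{3}$$

We will often use the dual form of this definition.

**Lemma 1** *Inclusion (2) holds if and only if $\max_{\mathcal P}|\ell|\le(1+2\mu)\max_A|\ell|$ for all affine functions $\ell$.*

(Necessity follows from (3). Conversely, let $\psi^*$ and $\psi_*$ be the extreme values of a linear function $\ell$ on $A$. The inequality for $\ell-\frac12(\psi^*+\psi_*)$ gives $\max_{\mathcal P}\ell\le(1+\mu)\psi^*-\mu\psi_*$, which is (2) in terms of support functions.)

Let $\epsilon<\frac23$ and $k=\lceil1/\epsilon\rceil$, and suppose that $K$ has a test set of accuracy $\epsilon$ and size $N$. We prove that $N\ge c(\epsilon)n^k$. So the simplex is optimal in order among all convex bodies, and on every body a fixed accuracy better than $\frac12$ costs at least a multiple of $n^3$ points. Our main result is that, for all $\mu\ge C=C(\epsilon)$, the test set contains an inner approximation of $K$ with error $\mu$ and at most

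$$C\,N^{\frac1k+\frac C{\ln\mu}}\ln^3(2N)$$

points. The dimension does not enter this bound. When $\epsilon<\frac12$ and $1/\epsilon$ is not an integer, we show that a term of order $1/\ln\mu$ in the exponent is necessary. For the other values of $\epsilon$ we do not know whether it is. These results concern fixed lists of points. They do not restrict methods that adapt to the objective, such as semidefinite relaxation or the covers constructed in [5].

Test sets are related to the norming sets of approximation theory, surveyed in [6]. The lower bounds known to us there either count dimensions or treat particular function spaces, as in [7]. For quadratic functions a dimension count cannot go beyond order $n^2$, and it says nothing about the shape of $K$. Barvinok [8] passes from forms of degree $d$ to linear functions by keeping all the points and taking the $d$th root of the approximation factor. Here the root is taken of the number of points.

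Several of our tools are classical: Pietsch measures [9], the duality for fractional covers [10], and the blocking argument of James [11]. Our sampling step is a one-sided relative of the discretization theorems of Guédon and Rudelson [12] and Kosov [13].

Section 2 solves the problem for the $l_1$-ball. In Section 3 we transfer the lower bound from this ball to an arbitrary body, and in Section 4 we extract the inner approximation. Section 5 contains the example showing that the correction term is needed. Section 6 deals with higher degrees and with inner approximations of the lifted sets considered in [1].

## 2 Bounds for the $l_1$-ball

Denote by $e_i$ the coordinate vectors, by $\Delta^s$ their convex hull in $R^s$, and by $B^s$ the unit $l_1$-ball. Let $B^s_r$ consist of the points of $B^s$ with at most $r$ nonzero coordinates. Define $k(\epsilon)$ as the smallest $r\ge0$ such that

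$$\max_{B^s_r}P\ \ge\ (1-\epsilon)\max_{B^s}P+\epsilon\min_{B^s}P \tag{4}$$

for all $s$ and all quadratic functions $P$.

**Theorem 1** *We have $k(\epsilon)=\lceil1/\epsilon\rceil$ for $0<\epsilon<\frac23$, and $k(\epsilon)=1$ for $\frac23\le\epsilon<1$. The ball $B^n$ has a test set of accuracy $\epsilon$ with at most $(2n+1)^{k(\epsilon)}$ points.*

**Proof:**
Let $u_1,u_2,\dots$ be independent copies of a finitely supported random vector with mean $x$. Expanding a quadratic function $f$, we get

$$E f\Big(\frac{u_1+\dots+u_r}{r}\Big)=\Big(1-\frac1r\Big)f(x)+\frac1r\,Ef(u_1), \tag{5}$$

$$f(x)+2\,Ef\Big(\frac{u_1-u_2}2\Big)=Ef(u_1)+2f(0). \tag{6}$$

Let $x$ be a maximizer of $f$ on a polytope, and let the $u_i$ be random vertices. By (5), the averages of $r$ vertices have accuracy $\frac1r$. This is the bound of [2, 3]. By (6), the points $0,\pm e_i$ have accuracy $\frac23$ on $B^n$. It remains to bound $k(\epsilon)$ from below.

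For $r=0$ inequality (4) fails for $P=y_1^2$. For $r\ge1$ we use a function of Motzkin–Straus type [14]:

$$P(y)=\frac{t^2}r-\|y\|_2^2,\qquad t=\sum_iy_i.$$

It is nonpositive on $B^s_r$ and equals $\frac1r-\frac1s$ at the center of $\Delta^s$. Splitting $y\in B^s$ into its positive and negative parts, we obtain

$$\|y\|_2^2\le\|y^+\|_1^2+\|y^-\|_1^2\le\tfrac12(1+t^2).$$

Hence $P\ge\min\{-\frac12,\frac1r-1\}$ on $B^s$. Letting $s\to\infty$ in (4), we get $\epsilon\ge\frac23$ for $r=1$ and $\epsilon\ge\frac1r$ for $r\ge2$. $\square$

## 3 Bounds for an arbitrary convex body

For an affine function $\ell$ put $\|\ell\|=\max_K|\ell|$, and let $\mathcal S$ be the unit sphere of this norm. For $p\ge2$ let $m_p(K)$ be the smallest $m$ for which some probability measure $\sigma$ on $K$ satisfies

$$\|\ell\|^p\le m\int|\ell|^p\,d\sigma\quad\text{for all affine }\ell.$$

This is a fractional substitute for the number of vertices: a polytope with $m$ vertices has $m_p\le m$. In the language of [9], $m_p^{1/p}$ is the $p$-summing norm of the identity on the space of affine functions.

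For any nonempty compact $Z\subseteq K$ the minimax theorem gives

$$\max_{\sigma}\ \min_{\ell\in\mathcal S}\int_Z|\ell|^p\,d\sigma=\min_{\nu}\ \max_{x\in Z}\int_{\mathcal S}|\ell(x)|^p\,d\nu(\ell), \tag{7}$$

where $\sigma$ and $\nu$ run over probability measures on $Z$ and $\mathcal S$. For $Z=K$ the common value is $1/m_p(K)$.

**Theorem 2** *Let $0<\epsilon<1$ and $k=k(\epsilon)$. There is a constant $C_0=C_0(\epsilon)\ge1$ with the following property. If a convex body $K\subset R^n$ has a randomized test set of accuracy $\epsilon$ and size $N$, then*

$$m_p(K)\le C_0^{\,p}\,N^{1/k}\quad\text{for all }p\ge2. \tag{8}$$

*In particular, $N\ge C_0^{-2k}(n+1)^k$.*

The proof rests on two lemmas. The first is the easy half of the Kiefer–Wolfowitz theorem [15].

**Lemma 2** $m_2(K)\ge n+1$.

**Proof:**
Take a measure $\sigma$ attaining $m_2(K)$ and a basis $\ell_0,\dots,\ell_n$ of affine functions that is orthonormal in $L_2(\sigma)$. At some $x\in K$ we have $a=\sum_i\ell_i(x)^2\ge n+1$. The function $\ell=\sum_i\ell_i(x)\ell_i$ satisfies $\ell(x)=a$ and $\int\ell^2d\sigma=a$. Hence $m_2(K)\ge a$. $\square$

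The second lemma says that if (8) fails, then $K$ can be mapped into an $l_1$-ball so that the image almost covers a facet, while all test points become almost sparse.

**Lemma 3** *Let $\epsilon,\eta\in(0,1)$, and let $k$ and $s$ be positive integers. There is a constant $C_0=C_0(\epsilon,\eta,k,s)\ge1$ with the following property. Suppose that $K$ has a randomized test set $T$ of accuracy $\epsilon$ and size $N$, and that $m_p(K)>C_0^{\,p}N^{1/k}$ for some $p\ge2$. Then there is an affine map $\Phi:K\to B^s$ such that, in the $l_1$-distance,*

$$\mathrm{dist}(w,\Phi(K))\le\eta\quad\text{for all }w\in\Delta^s, \tag{9}$$

$$\int\mathrm{dist}\big(\Phi(x),B^s_{k-1}\big)\,d\tau(x)\le2\eta\quad\text{for all }\tau\in T. \tag{10}$$

**Proof:**
Put $H=\big((k^2+1)/(1-\epsilon)\big)^{1/2}$ and fix an integer $h$ with $(1-\frac\eta2)^hH<1$. Define

$$M=s^h,\qquad\gamma=\frac\eta M,\qquad\beta=\frac\eta{M^2},\qquad C_0=\frac M{\gamma\beta}.$$

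*Step 1: random coordinates.* Let $\nu$ be optimal in (7) for $Z=K$, and draw $\ell_1,\dots,\ell_M$ independently from $\nu$. Call $x\in K$ *bad* if $|\ell_i(x)|>\gamma$ for at least $k$ indices $i$, and *good* otherwise. For fixed $x$ and $i$, Markov's inequality bounds the probability of $|\ell_i(x)|>\gamma$ by $\gamma^{-p}/m_p(K)$. Therefore

$$E\sum_{\tau\in T}\tau(\text{bad points})\le N\Big(\frac{M\gamma^{-p}}{m_p(K)}\Big)^k\le\big(M(\gamma C_0)^{-p}\big)^k\le\beta.$$

Fix an outcome in which every $\tau\in T$ gives mass at most $\beta$ to the bad points.

*Step 2: a bound on the whole body.* For a nonempty $J\subseteq\{1,\dots,M\}$ put

$$W(J)=\max_{x\in K}\sum_{i\in J}|\ell_i(x)|.$$

Take arbitrary signs $\xi_i$ and consider $f=(\sum_{i=1}^M\xi_i\ell_i)^2$. At good points $f\le(k-1+M\gamma)^2\le k^2$, and $f\le M^2$ everywhere on $K$. So $f(\tau)\le k^2+1$ for all $\tau\in T$. Since $f_*\ge0$, inequality (1) gives $f^*\le H^2$. Consequently,

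$$1\le W(J)\le H\quad\text{for all nonempty }J.$$

*Step 3: blocking.* We now argue as in [11]. Start with $J=\{1,\dots,M\}$ and split $J$ into $s$ parts of equal size. If some part $I$ has $W(I)<(1-\frac\eta2)W(J)$, replace $J$ by $I$ and repeat. After $h$ replacements we would reach a singleton with $W<1$, which is impossible. So we stop earlier, at a set $J$ with a partition $I_1,\dots,I_s$ satisfying

$$W(I_b)\ge(1-\tfrac\eta2)W(J),\qquad b=1,\dots,s.$$

Let $x_b\in K$ attain $W(I_b)$. For $i\in I_b$ choose $\xi_i=\pm1$ with $\xi_i\ell_i(x_b)\ge0$, and define

$$\Phi_b(x)=\frac1{W(J)}\sum_{i\in I_b}\xi_i\ell_i(x),\qquad b=1,\dots,s.$$

Then $\Phi(K)\subseteq B^s$ and $\Phi_b(x_b)\ge1-\frac\eta2$. Hence $\|\Phi(x_b)-e_b\|_1\le\eta$, and convex combinations of the points $x_b$ give (9).

If $x$ is good, at most $k-1$ blocks contain an index with $|\ell_i(x)|>\gamma$. The other coordinates of $\Phi(x)$ have total absolute value at most $M\gamma=\eta$. If $x$ is bad, the distance in (10) is at most one. Since $\beta\le\eta$, this proves (10). $\square$

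**Proof of Theorem 2.** By the definition of $k$, there are a dimension $s$, a quadratic function $P$ and a point $w\in B^s$, depending only on $\epsilon$, such that

$$\theta=(1-\epsilon)P(w)+\epsilon\min_{B^s}P-\max_{B^s_{k-1}}P>0.$$

After changing the signs of some variables and adding one variable on which $P$ does not depend, we may assume that $w\in\Delta^s$. Let $G$ be a Lipschitz constant of $P$ on $B^s$ in the $l_1$-norm. Choose $\eta\in(0,1)$ with $3G\eta<\theta$, and take $C_0$ from Lemma 3.

Suppose that (8) fails, and put $f=P\circ\Phi$. Then

$$f^*\ge P(w)-G\eta,\qquad f_*\ge\min_{B^s}P,\qquad\max_{\tau\in T}f(\tau)\le\max_{B^s_{k-1}}P+2G\eta.$$

This contradicts (1). The last assertion follows from (8) with $p=2$ and Lemma 2. $\square$

Combining Theorem 2 with the upper bounds of Section 2, we get the following.

**Corollary 1** *Fix $\epsilon\in(0,1)$. The smallest size of a test set of accuracy $\epsilon$, taken over all convex bodies in $R^n$, has order $n^{k(\epsilon)}$. This order is attained by the $l_1$-ball, and for $\epsilon<\frac23$ also by the simplex.*

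## 4 Recovering the simplex structure

So far we have used (8) only for $p=2$. Taking $p$ of order $\ln N$ gives information on the shape of $K$.

**Theorem 3** *Let $0<\epsilon<1$ and $k=k(\epsilon)$. There is a constant $C=C(\epsilon)>1$ with the following property. If a convex body $K$ has a randomized test set $T$ of accuracy $\epsilon$ and size $N$, then for every $\mu\ge C$ it has an inner approximation $A$ with error $\mu$ and*

$$|A|\le C\,N^{\frac1k+\frac C{\ln\mu}}\ln^3(2N). \tag{11}$$

*If $T$ is an ordinary test set, one can take $A\subseteq T$.*

The leading exponent $\frac1k$ is optimal for every $\epsilon$. Indeed, $B^n$ has a test set of size $O(n^k)$, while any inner approximation of it contains at least $n+1$ points.

To prove the theorem we must replace a measure by a small set of points. Kosov's theorem [13] does this for the $L_p$-norm, at the price of the $p$th power of a logarithm. This is too much for our values of $p$, so we prove a weaker statement with a better dependence on $p$. We begin with a standard fact.

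**Lemma 4** *Let $\mathcal U$ be a family of at most $D\ge1$ subsets of a finite probability space, each of measure at least $\rho>0$. Then some set of at most $1+\rho^{-1}\ln D$ points meets all members of $\mathcal U$.*

**Proof:**
Draw $j=1+\lfloor\rho^{-1}\ln D\rfloor$ independent points. They miss some member of $\mathcal U$ with probability at most $D\exp(-\rho j)<1$. $\square$

In the next two lemmas $p\ge2$, $\sigma$ is a probability measure on a finite set $Z\subset K$, and $\|\cdot\|_p$ is the norm of $L_p(\sigma)$. We assume that, for some $R\ge1$,

$$\|\ell\|\le R\,\|\ell\|_p\quad\text{for all affine }\ell. \tag{12}$$

**Lemma 5** *For every $h>0$ there is a set $\mathcal N_h$ of affine functions with*

$$\ln|\mathcal N_h|\le(2R/h)^p\ln(2|Z|+1)$$

*such that every affine $\ell$ with $\|\ell\|_p\le1$ satisfies $\max_Z|\ell-g|\le h$ for some $g\in\mathcal N_h$.*

Entropy estimates of this type are known; see [13] and the references to Talagrand there. A proof with the stated constants is given in the Appendix.

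**Lemma 6** *Put $\kappa=2+\log_2R$. There is a set $A\subseteq Z$ such that*

$$|A|\le3\kappa^2(16R)^p\ln(2|Z|+1)$$

*and $\|\ell\|\le4R\max_A|\ell|$ for all affine $\ell$.*

**Proof:**
Consider the levels $t=2^j$, with $j$ an integer and $\frac12\le t\le R$. There are at most $\kappa$ of them. Put $\rho_t=(2t)^{-p}/(2\kappa)$. Let $\mathcal U_t$ consist of those sets

$$\{z\in Z:\ |g(z)|\ge\tfrac34t\},\qquad g\in\mathcal N_{t/4},$$

whose measure is at least $\rho_t$. By Lemmas 4 and 5, they can all be met by at most

$$1+2\kappa(2t)^p(8R/t)^p\ln(2|Z|+1)\le3\kappa(16R)^p\ln(2|Z|+1)$$

points. Let $A$ be the union of these point sets over all levels.

Take $\ell$ with $\|\ell\|_p=1$, so that $\|\ell\|\le R$. The points with $|\ell|<\frac12$ contribute at most $\frac14$ to $\int|\ell|^pd\sigma$. Hence, for some level $t$, the points with $t\le|\ell|<2t$ contribute at least $1/(2\kappa)$. For this level $\sigma(|\ell|\ge t)\ge\rho_t$.

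Choose $g\in\mathcal N_{t/4}$ with $\max_Z|\ell-g|\le t/4$. The set $\{|g|\ge\frac34t\}$ contains $\{|\ell|\ge t\}$. So it belongs to $\mathcal U_t$ and contains a point $a\in A$. At this point $|\ell(a)|\ge t/2\ge\frac14$. $\square$

**Proof of Theorem 3.** The constants $C_i$ below depend only on $\epsilon$ and $C_0$. By Carathéodory's theorem we may assume that each $\tau\in T$ has at most $\binom{n+2}2$ atoms. Let $Z$ be the set of all atoms. By (8) and Lemma 2 we have $n+1\le C_0^2N$, and therefore

$$\ln(2|Z|+1)\le C_1\ln(2N).$$

Put $\Lambda=(1-\epsilon)^{-1/2}$. Inequality (1) for $f=\ell^2$ gives $\|\ell\|\le\Lambda\max_Z|\ell|$. By Lemma 1 and (3), each $x\in K$ is an affine combination $\sum_zc_zz$ of points of $Z$ with $\sum_z|c_z|\le\Lambda$. For any probability measure $\nu$ on $\mathcal S$, the triangle inequality in $L_p(\nu)$ now gives

$$\max_{x\in K}\int|\ell(x)|^pd\nu\le\Lambda^p\max_{z\in Z}\int|\ell(z)|^pd\nu.$$

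Thus the value (7) for $Z$ is at least $\Lambda^{-p}/m_p(K)$. In view of (8), some measure on $Z$ satisfies (12) with

$$R=C_2N^{1/(kp)},\qquad C_2=\Lambda C_0.$$

Let $\mu\ge4C_2^2$ and choose $p=2+2\ln N/\ln\mu$. Then $N^{1/p}\le\sqrt\mu$, so $4R\le2\mu$. By Lemma 1, the set $A$ of Lemma 6 is an inner approximation with error $\mu$. Finally, $\kappa\le C_3\ln(2N)$ and

$$(16R)^p=(16C_2)^2\,N^{\frac1k+\frac{2\ln(16C_2)}{\ln\mu}}.$$

This proves (11). $\square$

## 5 The correction term

One might expect an exact converse to the bound of [2, 3], with $O(N^{1/k})$ points and a bounded error. This is false in general.

**Theorem 4** *Let $0<\epsilon<\frac12$, let $1/\epsilon$ be non-integer, and put $k=\lceil1/\epsilon\rceil$. There is a constant $c=c(\epsilon)>0$ with the following property. For every $\mu\ge2$ there are polytopes with test sets of accuracy $\epsilon$ and arbitrarily large size $N$, for which every inner approximation $A$ with error $\mu$ satisfies*

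$$|A|\ge N^{\frac1k+\frac c{\ln\mu}}.$$

The example uses the fact that a quadratic function of an average of $k\ge3$ points involves only pairs of them. This allows us to discard most of the $k$-tuples.

Fix $\lambda\in(1,2]$, depending only on $\epsilon$, such that

$$\epsilon'=\frac1k+4\Big(1-\frac1\lambda\Big)<\epsilon.$$

Let $L$ be the smallest integer with $\lambda^L>4(1+2\mu)$, and let $q$ be a large prime. In this section the constants in $O(\cdot)$ may depend on $\epsilon$ and $\mu$, but not on $q$.

In the plane $\Pi=\mathbb F_q^2$, call the graphs of polynomials of degree at most one *lines*, and the graphs of polynomials of degree at most two *curves*. Each of them has $q$ points. There are $q^2$ lines, every point lies on $q$ of them, and distinct lines share at most one point. There are $q^3$ curves, and distinct curves share at most two points. Denote the set of curves by $\mathcal C$.

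A *box* is a product $S=S_1\times\dots\times S_L\subset\Pi^L$ in which every factor is a point or a line. Its *type* is the set of positions occupied by lines, and its *rank* is the number of these positions. A *cell* is a subset $\{\Gamma\}\times S$ of $\mathcal C\times\Pi^L$, where $S$ is a box. It has the type and rank of $S$. The number of cells of each type is

$$m=q^{2L+3}.$$

We work in the space with coordinates indexed by $\omega\in\Pi\times\Pi^L$. For each cell put

$$v_{\Gamma,S}=\frac{\lambda^{\mathrm{rank}\,S}}{q\,|S|}\sum_{\omega\in\Gamma\times S}e_\omega.$$

Let $K$ be the convex hull of the origin, all $e_\omega$ and all $v_{\Gamma,S}$.

**Lemma 7** *The polytope $K$ has a test set of accuracy $\epsilon$ and size $O(m^kq^{2-k}\ln q)$.*

**Proof:**
Form a list $\mathcal V$ containing each $v_{\Gamma,S}$ once, and $q$ copies of the origin and of each $e_\omega$. Then $|\mathcal V|=O(m)$. To every entry $v$ assign a set $D(v)$ of $q$ entries as follows.

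- If $v=v_{\Gamma,S}$ and $S$ has positive rank, replace one line of $S$ by each of its $q$ points.
- If $v=v_{\Gamma,S}$ and $S$ has rank zero, take one copy of each $e_\omega$ with $\omega\in\Gamma\times S$.
- Otherwise take the $q$ copies of $v$.

The average $\bar v$ of $D(v)$ equals $v/\lambda$ in the first case and $v$ in the other two.

Let $f$ be a nonconstant quadratic function, and put $g=(f^*-f)/(f^*-f_*)$. Then $0\le g\le1$ on $K$, and $g(x)=0$ for some convex combination $x=\sum_v\alpha_vv$. With $t=1-1/\lambda\le\frac12$ we have

$$x'=\sum_v\alpha_v\bar v=(1-t)x+tz$$

for some $z\in K$, since $0\in K$. Quadratic interpolation on the segment $[x,z]$ gives

$$g(x')=4t(1-t)\,g\big(\tfrac{x+z}2\big)-t(1-2t)\,g(z)\le4t.$$

Draw $v_1,\dots,v_k$ independently with probabilities $\alpha_v$, and then draw $u_i$ uniformly and independently from $D(v_i)$. By (5), the point $\bar u=\frac1k\sum_iu_i$ satisfies $Eg(\bar u)\le\epsilon'$. So on some product $D(v_1)\times\dots\times D(v_k)$ the mean of $g(\bar u)$ is at most $\epsilon'$. By Markov's inequality, the set

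$$U=\{(u_1,\dots,u_k)\in D(v_1)\times\dots\times D(v_k):\ g(\bar u)\le\epsilon\}$$

has at least $(1-\epsilon'/\epsilon)q^k$ elements.

Let us count the sets $U$ that arise in this way. There are at most $|\mathcal V|^k$ products. On a fixed product, $\epsilon-g(\bar u)$ is a sum of functions that each depend on two of the arguments. Hence it lies in a fixed linear space of dimension at most $k^2q^2$. The nonnegativity sets of the functions from a space of dimension $j$ have VC-dimension at most $j$. By the Sauer–Shelah lemma, on a ground set of size $X$ there are at most $(X+1)^j$ such sets [16, Chapter 10]. So the number of sets $U$ is at most

$$|\mathcal V|^k(q^k+1)^{k^2q^2}=\exp O(q^2\ln q).$$

Apply Lemma 4 to the uniform measure on $\mathcal V^k$. It gives $O(m^kq^{2-k}\ln q)$ tuples that meet every $U$. Their averages form the required test set. $\square$

**Lemma 8** *For large $q$, every inner approximation $A$ of $K$ with error $\mu$ satisfies $m=O(|A|\ln^{L+1}q)$.*

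**Proof:**
Write each $a\in A$ as a convex combination of the generators of $K$, and let $c_a(\Gamma,S)$ be the coefficient of $v_{\Gamma,S}$. Spread the mass $c_a(\Gamma,S)$ uniformly over the cell $\{\Gamma\}\times S$. Sum over all cells, and add arbitrary mass if necessary, to obtain a probability measure $w_a$ on $\mathcal C\times\Pi^L$.

Consider the differences $F\setminus F'$, where $F$ is a cell and $F'$ is a cell or is empty. There are $O(m^2)$ of them. By Lemma 4, there is a set $Y_a$ of $O(\ln q)$ points that meets every such difference of $w_a$-measure at least $\lambda^{-L}$.

A nonempty intersection of cells is a cell. So every nonempty subset $Y$ of a cell lies in a smallest cell, its *hull*. This is already the hull of at most $L+1$ points of $Y$, because adding a point outside the current hull increases the rank. Call a cell *marked* if it is the hull of a subset of some $Y_a$. There are $O(|A|\ln^{L+1}q)$ marked cells. It suffices to show that their number exceeds $m/2$.

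Assume the contrary. Choose a uniformly random cell $F_0$ of rank $L$, and then a uniformly random point $z\in F_0$. For each type there is exactly one cell $F$ of this type with $z\in F\subseteq F_0$. Since all points of $\Pi$ lie on the same number of lines, $F$ is uniformly distributed among the $m$ cells of its type. Hence, with probability at least $\frac12$, the point $z$ lies in no marked subcell of $F_0$.

We can therefore fix a cell $F_0=\{\Gamma_0\}\times S_0$ of rank $L$ and a set $S'\subseteq S_0$ with $|S'|\ge\frac12|S_0|$, such that $\{\Gamma_0\}\times S'$ avoids all marked subcells of $F_0$.

For $a\in A$, let $F'$ be the hull of $Y_a\cap F_0$, or the empty set if this intersection is empty. The difference $F_0\setminus F'$ misses $Y_a$ and contains $\{\Gamma_0\}\times S'$. Thus

$$w_a(\{\Gamma_0\}\times S')<\lambda^{-L}. \tag{13}$$

Consider the linear function $\ell(x)=\sum_{\omega\in\Gamma_0\times S'}x_\omega$, which is nonnegative on $K$. We have $\ell(e_\omega)\le1$. For $\Gamma\ne\Gamma_0$ and large $q$ we also have $\ell(v_{\Gamma,S})\le2\lambda^L/q\le1$. By (13), the generators with $\Gamma=\Gamma_0$ contribute at most one to $\ell(a)$. So $|\ell|\le2$ on $A$, while

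$$\ell(v_{\Gamma_0,S_0})\ge\tfrac12\lambda^L>2(1+2\mu).$$

This contradicts Lemma 1. $\square$

**Proof of Theorem 4.** Let $N$ be the size of the test set from Lemma 7. By Theorem 2, $N\to\infty$ as $q\to\infty$. Since $k\ge3$, we have $N^{1/k}=O(mq^{-1/3}\ln q)$. For large $q$ it follows that $N\le q^{k(2L+3)}$ and, by Lemma 8,

$$|A|\ge q^{1/4}N^{1/k}\ge N^{\frac1k+\frac1{4k(2L+3)}}.$$

For $\mu\ge2$ the ratio $(2L+3)/\ln\mu$ is bounded in terms of $\epsilon$. $\square$

## 6 Further extensions

Fix $d\ge2$. A *test set of degree $d$* is one that satisfies (1) for all polynomials of degree at most $d$. Let $k_d(\epsilon)$ be the smallest $r$ for which (4) holds for all $s$ and all such polynomials.

This number is finite. Indeed, by [4] the averages of $r$ vertices of a simplex, and hence of any polytope, have accuracy at most $C(d)/r$ in degree $d$. The function $k_d$ is nonincreasing and takes positive integer values, so it has finitely many jumps on each interval $[\epsilon_0,1)$.

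**Theorem 5** *Theorems 2 and 3 hold for test sets of degree $d$, with $k=k_d(\epsilon)$ and with constants depending on $d$ and $\epsilon$. If $\epsilon$ is not a jump of $k_d$, then $B^n$ has a test set of degree $d$, accuracy $\epsilon$ and size $O(n^k)$. For such $\epsilon$ the $l_1$-ball is therefore optimal in order among all convex bodies in $R^n$.*

**Proof:**
The proof of Theorem 2 applies with a polynomial $P$ of degree at most $d$, since composition with $\Phi$ does not raise the degree. The proof of Theorem 3 uses only (8) and inequality (1) for quadratic functions.

Now let $\epsilon_1<\epsilon$ satisfy $k_d(\epsilon_1)=k$. The polynomials of degree at most $d$ with values in $[0,1]$ on $B^k$ have a common Lipschitz constant. So a fixed finite subset of $B^k$ gives the maximum of each of them within $\epsilon-\epsilon_1$. For $n\ge k$, put a copy of this subset in each of the $\binom nk$ coordinate subspaces of dimension $k$, and use (4) with $\epsilon_1$. $\square$

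Finally, consider the lifted set

$$\mathcal P_d(K)=\mathrm{Conv}\,\{(x^\alpha)_{1\le|\alpha|\le d}:\ x\in K\}.$$

For the simplex and $d=2$ it is affinely equivalent to the matrix set $\mathcal P_S$ of [1]. Denote by $N_d(K,\mu)$ the smallest size of an inner approximation of $\mathcal P_d(K)$ with error $\mu$. In particular, $N_1$ refers to $K$ itself. The next theorem shows that the number of points needed for the lifted set is essentially the $d$th power of the number needed for $K$.

**Theorem 6** *For $d\ge2$, $\mu>0$ and $\delta>0$ there are constants $\mu'$ and $C$, depending only on these three numbers, such that every convex body $K$ satisfies*

$$N_d(K,\mu')\le d\,N_1(K,\mu)^d,\qquad N_1(K,\mu')\le C\,N_d(K,\mu)^{\frac1d+\delta}.$$

**Proof:**
By Lemma 1 these numbers are nonincreasing in the error, so we may find $\mu'$ separately for each inequality. Points of $\mathcal P_d(K)$ are represented by finitely supported probability measures on $K$. Affine functions on $\mathcal P_d(K)$ correspond to polynomials of degree at most $d$, with the same extreme values.

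The first inequality is a routine consequence of polarization. Let $A$ be an inner approximation of $K$ with error $\mu$. Let $\psi$ be the maximum of $|f|$ over the averages of at most $d$ points of $A$, with repetitions allowed. There are at most $d|A|^d$ such averages. The symmetric multiaffine function $F$ with $F(x,\dots,x)=f(x)$ satisfies

$$F(a_1,\dots,a_d)=\frac1{d!}\sum_{\emptyset\ne I\subseteq\{1,\dots,d\}}(-1)^{d-|I|}\,|I|^d\,f\Big(\frac1{|I|}\sum_{i\in I}a_i\Big).$$

Substituting (3) in each argument of $F(x,\dots,x)$, we get $\max_K|f|\le(1+2\mu)^d(2d)^d\psi/d!$. Lemma 1 now gives the first inequality.

For the second, let $T$ be an inner approximation of $\mathcal P_d(K)$ with error $\mu$ and size $N=N_d(K,\mu)$. By (2) we have $f^*\le(1+\mu)\max_Tf-\mu f_*$. So $T$ is a randomized test set of accuracy $\mu/(1+\mu)$. By Lemma 1, it also satisfies

$$\max_K|f|\le(1+2\mu)\max_{\tau\in T}|f(\tau)|. \tag{14}$$

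Take $C_0$ from Lemma 3 with $k=s=d$ and $0<\eta<d^{-d}/(3+4\mu)$. The polynomial $P=y_1\cdots y_d$ vanishes on $B^d_{d-1}$, equals $d^{-d}$ at the center of $\Delta^d$, and is $1$-Lipschitz on $B^d$. If (8) failed with $k=d$, then (9), (10) and (14), applied to $f=P\circ\Phi$, would give

$$d^{-d}-\eta\le2\eta(1+2\mu),$$

contrary to the choice of $\eta$. Thus (8) holds with $k=d$, and the proof of Theorem 3 yields (11) with $k=d$. It remains to take the error in (11) so large that the correction term is at most $\delta/2$. $\square$

## Appendix: Proof of Lemma 5

The argument follows the pattern of the mistake bound for the perceptron. Fix an affine $\ell$ with $\|\ell\|_p\le1$. We construct decreasing closed convex sets $Q_j$ containing $\ell$, starting from the space $Q_0$ of all affine functions. Let $g_j$ be the element of $Q_j$ with the smallest norm $\|\cdot\|_p$. It exists and is unique, since by (12) this is a norm on the affine functions, and it is strictly convex.

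If $\max_Z|\ell-g_j|\le h$, we stop. Otherwise choose $z\in Z$ and $\xi=\pm1$ with $\xi(\ell-g_j)(z)>h$, and put

$$Q_{j+1}=\{g\in Q_j:\ \xi(g-g_j)(z)\ge h\}.$$

Then $\|g_{j+1}-g_j\|_p\ge h/R$ by (12). The midpoint of $g_j$ and $g_{j+1}$ belongs to $Q_j$. Hence Clarkson's inequality for $p\ge2$ gives

$$\|g_j\|_p^p+\Big(\frac h{2R}\Big)^p\le\Big\|\frac{g_j+g_{j+1}}2\Big\|_p^p+\Big\|\frac{g_j-g_{j+1}}2\Big\|_p^p\le\frac{\|g_j\|_p^p+\|g_{j+1}\|_p^p}2.$$

So each step increases $\|g_j\|_p^p$ by at least $2(h/2R)^p$. Since $\ell\in Q_j$, this quantity never exceeds one. The process therefore stops after at most $j_0=\lfloor(2R/h)^p\rfloor$ steps.

The last function $g_j$ is determined by the sequence of pairs $(z,\xi)$ that were chosen. There are at most $(2|Z|+1)^{j_0}$ such sequences, and we take for $\mathcal N_h$ the set of all functions obtained in this way. $\square$
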